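\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\He}{\mathcal{H}}

\begin{document}

\title{Tight Brownian approximation of martingales with bounded differences\\ in a mixed variation clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inequalities of Dzhaparidze--van Zanten type measure time for a martingale $S$ by mixing predictable and observed squares. We show that one such mixture, $V_k=\frac13[S]_k+\frac23\langle S\rangle_k$, makes the path Brownian up to an error that does not grow. If the differences are bounded and $V_k\to\infty$, there is a Brownian motion $W$ such that $S_k-W(V_k)$ has an exponential moment bounded uniformly over all fixed values of the clock. This implies a maximal inequality of Koml\'os--Major--Tusn\'ady type. The weight $\frac13$ is the only possible one: for bounded i.i.d.\ summands with nonzero third moment, any other weight makes the time-averaged mean square error grow at least logarithmically. For unbounded differences whose conditional moments of order $3+\delta$ are dominated by the conditional variances, the error stays bounded in $L^1$, and the martingale stopped at a given level of $V$ satisfies a Berry--Esseen bound without Bolthausen's logarithm. As an application, a centered random walk with an exponential moment is a Gaussian random walk plus a square integrable stationary coboundary if and only if its third moment vanishes.
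\end{abstract}

\noindent\textbf{Keywords:} martingales; strong approximation; mixed quadratic variation; Berry--Esseen bound; coupling; random walks

\noindent\textbf{AMS Subject Classification:} 60G42; 60F17; 60E15

\section{Introduction}

Many results compare a martingale with a Brownian motion run on a suitable clock. Let $(\xi_i,\F_i)_{i\ge1}$ be square integrable martingale differences, and put
\[
S_k=\sum_{i=1}^k\xi_i,\qquad \langle S\rangle_k=\sum_{i=1}^k\E(\xi_i^2|\F_{i-1}),\qquad [S]_k=\sum_{i=1}^k\xi_i^2 .
\]
In Freedman's inequality \cite{Fr} the clock is $\langle S\rangle$: if $\xi_i\le a$, then, for all $x,v>0$,
\[
\PP\big(S_k\ge x\text{ and }\langle S\rangle_k\le v\text{ for some }k\big)\le\exp\Big\{-\frac{x^2}{2(v+ax/3)}\Big\}.
\]
Dzhaparidze and van Zanten \cite{DZ} removed the boundedness assumption by adding the observed squares of the large differences to the clock. Fan, Grama and Liu \cite{FGL} made this clock smaller. For conditionally symmetric differences they worked with
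\begin{equation}\label{M}
\mathrm M_k^y=\sum_{i=1}^k\Big(\E(\xi_i^2\one_{\{|\xi_i|\le y\}}|\F_{i-1})+\xi_i^2\one_{\{|\xi_i|>y\}}\Big).
\end{equation}
Delyon \cite{De} obtained the Gaussian bound $\exp\{-x^2/(2v)\}$, without symmetry, for the clock
\begin{equation}\label{mixed}
V_k=\tfrac13[S]_k+\tfrac23\langle S\rangle_k .
\end{equation}
These results bound one tail from one side, and many clocks serve that purpose. We ask instead in which clock the path of $S$ is closest to a Brownian path, and how close it can be.

Strassen \cite{St} approximated $S_k$ by $W(\langle S\rangle_k)$ by means of the Skorokhod embedding. After $n$ steps this method leaves an error of order $n^{1/4}$, up to logarithms; see Kiefer \cite{Ki}. For i.i.d.\ summands with variance one and an exponential moment, Koml\'os, Major and Tusn\'ady \cite{KMT} constructed a Brownian motion $W$ such that
\begin{equation}\label{kmt}
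\PP\Big(\max_{k\le n}|S_k-W(k)|\ge C\log n+x\Big)\le Ce^{-cx}.
\end{equation}
For extensions to dependent sequences we refer to Berkes, Liu and Wu \cite{BLW} and to Merlev\`ede and Rio \cite{MR}. By a theorem of B\'artfai \cite{Ba}, the order $\log n$ cannot be lowered for non-Gaussian summands. However, that obstruction comes from rare short stretches of the path. It does not say that the error at a given time must grow. A single sum $S_n$ can indeed be coupled to a normal variable with an error of order one; see Rio \cite{Ri} and Chatterjee \cite{Ch}, and see \cite{CMU,FKS} for couplings of a martingale at a single time. Such couplings change with $n$.

We prove that in the clock (\ref{mixed}) one coupling gives an error of order one at every time. Let $\tau(v)$ be the first $k$ with $V_k\ge v$. If $|\xi_i|\le a$ and $V_k\to\infty$, Theorem \ref{th1} provides a Brownian motion $W$ such that
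\begin{equation}\label{intro}
\sup_{v\ge0}\ \E\exp\Big\{\frac ca\,\big|S_{\tau(v)}-W(v)\big|\Big\}\le2,
\end{equation}
where $c>0$ is an absolute constant. No stationarity, mixing or lower bound on the conditional variances is assumed. The estimate also holds for the maximum over a window of length $a^2$, so an inequality of the form (\ref{kmt}), in the clock $V$, follows by a union bound. For the simple random walk $V_k=k$, and we know of no earlier proof of (\ref{intro}) even in that case.

The mixture is essential. Suppose that the $\xi_i$ are i.i.d.\ and bounded, with $\E\xi_1^3\ne0$. Theorem \ref{th2} shows that in every clock $\theta[S]+(1-\theta)\langle S\rangle$ with $\theta\in[0,1]$, $\theta\neq1/3$, and for every coupling, the mean square error averaged over $[0,v]$ is at least of order $\log v$. This includes the deterministic clock of (\ref{kmt}).

Theorems \ref{th3} and \ref{th4} allow unbounded differences such that, for some $\delta\in(0,1]$,
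\begin{equation}\label{mom}
\E(|\xi_i|^{3+\delta}|\F_{i-1})\le a^{1+\delta}\,\E(\xi_i^2|\F_{i-1}).
\end{equation}
In the clock (\ref{mixed}), still assuming $V_k\to\infty$, the error is then bounded in $L^1$, and
\begin{equation}\label{introBE}
\sup_x\big|\PP(S_{\tau(v)}\le x\sqrt v)-\Phi(x)\big|\le\frac{Ca}{\delta\sqrt v}.
\end{equation}
For the clock $\langle S\rangle$ this is false: Bolthausen \cite{Bo} showed that the worst case has order $v^{-1/2}\log v$, even for bounded differences. The logarithm was known to disappear under restrictions on the conditional third moments, for instance when they vanish; see \cite{Bo}, Renz \cite{Re} and Wu, Ma, Sang and Fan \cite{WMSF}. Inequality (\ref{introBE}) needs no such restriction.

What distinguishes (\ref{mixed}) is that $S^3-3SV$ is a martingale, as are $S$ and $S^2-V$. This is the third Bartlett identity of Mykland \cite{My}. In continuous time, Weso\l owski \cite{We} characterized Brownian motion by the martingale property of the first four Hermite polynomials. Our results describe what the first three imply. The proof of (\ref{intro}) uses no dyadic scheme. As in Lindeberg's method, we replace pieces of $S$ by Brownian motion one at a time, starting from the last. Each replacement is realized as a coupling of whole future paths, which moves the path by about $s^{-3/2}$ at lag $s$, and these displacements are summable. The single replacement is built from the innovation process of filtering theory \cite{FKK}, after inverting time. It is close in spirit to F\"ollmer's drift \cite{Fo} and to its use by Eldan, Mikulincer and Zhai \cite{EMZ}.

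Section \ref{s2} states the theorems, and Section \ref{s3} applies them to random walks. Sections \ref{s4}--\ref{s7} contain the proofs.

\section{Main results}\label{s2}

Let $(\xi_i,g_i)_{i\ge1}$ be adapted to a filtration $(\F_i)_{i\ge0}$, with $g_i\ge0$ and $\E|\xi_i|^3+\E g_i^{3/2}<\infty$. Write $\sigma_i^2=\E(\xi_i^2|\F_{i-1})$ and
\[
S_k=\sum_{i=1}^k\xi_i,\qquad V_k=\sum_{i=1}^kg_i,\qquad \tau(v)=\min\{k\ge0:V_k\ge v\}.
\]
\emph{We assume throughout that $V_k\to\infty$ almost surely.} Consider the Hermite polynomials
\[
\He_0=1,\qquad \He_1(x,t)=x,\qquad \He_2(x,t)=x^2-t,\qquad \He_3(x,t)=x^3-3xt .
\]
We call $V$ a \emph{balanced clock} for $S$ if, for all $i$,
\begin{equation}\label{bal}
\E\big(\He_l(\xi_i,g_i)\,|\,\F_{i-1}\big)=0,\qquad l=1,2,3 .
\end{equation}
The clock (\ref{mixed}) is balanced for every martingale with third moments. Indeed, $g_i=\frac13\xi_i^2+\frac23\sigma_i^2$ gives $\E(g_i|\F_{i-1})=\sigma_i^2$ and $3\E(\xi_ig_i|\F_{i-1})=\E(\xi_i^3|\F_{i-1})$. The clock $\langle S\rangle$ is balanced when the conditional third moments vanish. For conditionally symmetric differences, all the clocks (\ref{M}) are balanced.

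We shall use one of the following conditions, in which $a>0$ and $\delta\in(0,1]$ are constants.
\begin{itemize}
\item[(A1)] For all $i$, \ $g_i\le a^2$ and $\E(\xi_i^2e^{|\xi_i|/a}|\F_{i-1})\le3\sigma_i^2$.
\item[(A2)] For all $i$, \ $\E\big((|\xi_i|+\sqrt{g_i})^{3+\delta}|\F_{i-1}\big)\le a^{1+\delta}\sigma_i^2$.
\end{itemize}
For the clock (\ref{mixed}), condition (A1) holds whenever $|\xi_i|\le a$. In all three examples $g_i\le\xi_i^2+\sigma_i^2$, so (\ref{mom}) implies (A2) with $27a$ in place of $a$. Also, (A1) implies (A2) with $\delta=1$ and $8a$ in place of $a$. A finite sequence can be continued by independent symmetric steps $\pm a/8$ with $g_i=a^2/64$, so it is covered as well.

Brownian motions are standard and are defined on an extension of the probability space. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{th1}
Assume that $V$ is balanced and that (A1) holds. Then there is a Brownian motion $W$ such that the variables
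\[
\Delta(v)=\sup\big\{|S_k-W(u)|:\ V_k\in[v,v+a^2],\ u\in[v,v+a^2]\big\}
\]
satisfy
\begin{equation}\label{main}
\sup_{v\ge0}\ \E\exp\{c\,\Delta(v)/a\}\le2 .
\end{equation}
\end{theorem}

Since $v\le V_{\tau(v)}\le v+a^2$, inequality (\ref{main}) contains (\ref{intro}). Covering an interval by windows of length $a^2$, we get, for all $x,u,v\ge0$,
\[
\PP\big(|S_k-W(V_k)|\ge x\text{ and }u\le V_k\le u+v\text{ for some }k\big)\le2\Big(1+\frac v{a^2}\Big)e^{-cx/a}.
\]
For $u=0$ this is an inequality of type (\ref{kmt}). Its right-hand side does not depend on $u$.

The exponential tail in (\ref{main}) has the best possible order. For the simple random walk, every coupling satisfies $\PP(|S_n-W(n)|\ge n)\ge\PP(W(n)\ge2n)\ge e^{-Cn}$. Note that (\ref{main}) concerns a fixed value of the clock, which is the same as a fixed index only when $V$ is deterministic. We do not claim that $W$ is adapted to the filtration of $S$.

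The next theorem shows that, for i.i.d.\ pairs, the third identity in (\ref{bal}) is necessary.

\begin{theorem}\label{th2}
Let $(\xi_i,g_i)$ be i.i.d., with $g_1$ bounded, $\E\xi_1=0$, $\E\xi_1^2=\E g_1=1$ and $\E\xi_1^4<\infty$. Assume that $\kappa:=\E(\xi_1^3-3\xi_1g_1)\ne0$. Then there are $c_1,v_1>0$, depending only on the law of $(\xi_1,g_1)$, such that, for every Brownian motion $W$ on the same space and all $v\ge v_1$,
\begin{equation}\label{lower}
\frac1v\int_0^v\E\big(S_{\tau(u)}-W(u)\big)^2du\ge c_1\log v .
\end{equation}
\end{theorem}

For bounded summands and $g_i=\theta\xi_i^2+1-\theta$, we have $\kappa=(1-3\theta)\E\xi_1^3$. So when $\E\xi_1^3\neq0$, a coupling with bounded mean square error exists if and only if $\theta=1/3$.

Without exponential moments, and with a clock whose increments may be unbounded, the error remains bounded in mean.

\begin{theorem}\label{th3}
Assume that $V$ is balanced and that (A2) holds. Then there is a Brownian motion $W$ such that
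\[
\sup_{v\ge0}\ \E\big|S_{\tau(v)}-W(v)\big|\le Ca/\delta .
\]
\end{theorem}

Under the same condition, the central limit theorem holds with the rate of independent summands. Denote by $\Phi$ the standard normal distribution function.

\begin{theorem}\label{th4}
Assume that $V$ is balanced and that (A2) holds. Then, for all $v>0$,
\[
\sup_x\big|\PP(S_{\tau(v)}\le x\sqrt v)-\Phi(x)\big|\le\frac{Ca}{\delta\sqrt v}.
\]
\end{theorem}

Under (A1) we have $v\le V_{\tau(v)}\le v+a^2$. The bound $Ca/\sqrt v$ then also holds for the self-normalized sum $S_{\tau(v)}/\sqrt{V_{\tau(v)}}$.

\section{Application to random walks}\label{s3}

An error that does not grow can be made stationary. This identifies the random walks that differ from a Gaussian one by a coboundary.

\begin{theorem}\label{th5}
Let $(\xi_i)$ be i.i.d., with $\E\xi_1=0$, $\E\xi_1^2=1$ and $\E e^{\lambda|\xi_1|}<\infty$ for some $\lambda>0$. The following statements are equivalent.
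\begin{itemize}
\item[(i)] $\E\xi_1^3=0$.
\item[(ii)] On some probability space there is a stationary sequence $(\xi_k,\gamma_k,h_k)_{k\ge0}$ such that the $\xi_k$ are i.i.d.\ with the given law, the $\gamma_k$ are i.i.d.\ standard normal, $\E e^{\lambda'|h_0|}<\infty$ for some $\lambda'>0$, and
\begin{equation}\label{cob}
\xi_k=\gamma_k+h_k-h_{k-1},\qquad k\ge1 .
\end{equation}
\item[(iii)] There is a coupling with a Brownian motion $W$ such that $\sup_k\E(S_k-W(k))^2<\infty$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof of Theorem \ref{th5}.}
Under (i) the clock $V_k=k$ is balanced, and (A1) holds for large $a$. Take $W$ from Theorem \ref{th1}, and put $\gamma_k=W(k)-W(k-1)$ and $h_k=S_k-W(k)$. Average the laws of $(\xi_{m+k},\gamma_{m+k},h_{m+k})_{k\ge0}$ over $m=1,\dots,n$. By (\ref{main}) these averages are tight, and any weak limit point is shift invariant. The laws of $(\xi_k)$ and of $(\gamma_k)$, the relation (\ref{cob}) and the exponential bound all pass to the limit. This gives (ii).

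Assume (ii), or only its version with $\E h_0^2<\infty$. Join the partial sums of the $\gamma_k$ by independent Brownian bridges to form $W$. Then $S_k-W(k)=h_k-h_0$, which gives (iii). Finally, take $g_i=1$, so that $\tau(u)=\lceil u\rceil$. Under (iii) the left-hand side of (\ref{lower}) is bounded, and Theorem \ref{th2} gives (i).\hfill\qed

\section{Proof of Theorem \ref{th1}}\label{s4}

By scaling we take $a=1$. We first group the differences into blocks. Put $\nu_0=0$ and
\[
\nu_j=\min\{k:V_k\ge V_{\nu_{j-1}}+1\},\qquad T_j=V_{\nu_j},\qquad Z_j=S_{\nu_j},\qquad\G_j=\F_{\nu_j},
\]
with $T_0=Z_0=0$ and $\G_0=\F_0$. For $j\geq1$ define
\[
\zeta_j=Z_j-Z_{j-1},\qquad t_j=T_j-T_{j-1},\qquad R_j=\max_{\nu_{j-1}\le k\le\nu_j}|S_k-Z_{j-1}|+\sqrt{t_j}.
\]
Then $t_j\ge1$, and $V_k<T_j$ for $k<\nu_j$. Set $Z(v)=Z_{j-1}$ for $T_{j-1}\le v<T_j$.

\begin{lemma}\label{l1}
There is an absolute constant $C_0$ such that, for all $j$, we have $t_j\le2$, $\E(e^{R_j/8}|\G_{j-1})\le C_0$ and
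\begin{equation}\label{blockbal}
\E\big(\He_l(\zeta_j,t_j)\,|\,\G_{j-1}\big)=0,\qquad l=1,2,3 .
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
The bound on $t_j$ follows from $g_i\le1$. By (A1) and (\ref{bal}),
\[
\E(e^{\pm\xi_i/2}|\F_{i-1})\le1+\tfrac38\sigma_i^2,\qquad \E(e^{-g_i}|\F_{i-1})\le1-\tfrac12\sigma_i^2 .
\]
Since $e^{\pm\xi_i/4-g_i/2}\le\frac12(e^{\pm\xi_i/2}+e^{-g_i})$, the processes $\exp\{\pm S_k/4-V_k/2\}$ are supermartingales. So, given $\G_{j-1}$, the maximum in $R_j$ exceeds $x$ with probability at most $2e^{1-x/4}$. This proves the exponential bound.

By (\ref{bal}) and the identity
\[
\He_l(x+x',t+t')=\sum_{i=0}^l\binom li\He_{l-i}(x,t)\He_i(x',t'),
\]
the processes $\He_l(S_k-Z_{j-1},V_k-T_{j-1})$ are martingales from time $\nu_{j-1}$ on. Up to time $\nu_j$ they are dominated by $4R_j^3$. Optional stopping gives (\ref{blockbal}).\hfill\qed

\medskip
Let $\mu$ be a law on $\mathbf R\times[1,\infty)$. A \emph{replacement} for $\mu$ is a joint law of $(\zeta,t,B,B')$ such that $(\zeta,t)$ has law $\mu$, both $B$ and $B'$ are Brownian motions, and $B$ is independent of $(\zeta,t)$. We write
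\[
Y(s)=\big(\zeta+B(s-t)\big)\one_{\{s\ge t\}},\qquad D(s)=Y(s)-B'(s),\qquad s\ge0 .
\]
Thus $Y$ consists of one block followed by a Brownian motion, and $D$ is the displacement that turns it into a Brownian motion. Put
\[
\psi(x)=\min\{x,x^3\},\qquad N_s(B)=s^{-1/2}+\sup_{u\ge s/3}\frac{|B(u)|}u .
\]
By time inversion, the supremum has the law of $\max_{r\le3/s}|B(r)|$. Hence $\|N_s(B)\|_p\le C\sqrt{p/s}$ for $p\ge1$. Using this for $p$ and for $3p$, we obtain
\begin{equation}\label{Np}
\|\psi(N_s(B))\|_p\le C\,\psi\big(\sqrt{p/s}\big).
\end{equation}

\begin{lemma}\label{l2}
Suppose that under $\mu$ we have $1\le t\le2$, $\E e^{|\zeta|/8}\le C_0$ and $\E\He_l(\zeta,t)=0$ for $l=1,2,3$. Then $\mu$ has a replacement such that, almost surely, for all $s\ge3$ and $K\ge1$,
\begin{equation}\label{onestep}
|D(s)|\le C|\zeta|\one_{\{|\zeta|>K\}}+CK^4\psi(N_s(B)).
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
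Put $U_r=rY(1/r)$ for $0<r\le1/3$, and $U_0=0$. Given $(\zeta,t)$, the process $U$ is Gaussian, with mean $r\zeta$ and covariance $r(1-tr')$ for $r\le r'$. It is therefore the initial part of a Brownian bridge from $0$ to $\zeta/t$ of duration $1/t$. Consequently
\begin{equation}\label{bridge}
U_r-\int_0^rb(U_u,u)\,du,\qquad\text{where }\ b(x,r)=\frac{\zeta-tx}{1-tr},
\end{equation}
is a Brownian motion in the filtration $\sigma(\zeta,t,U_u:u\le r)$.

Given $(\zeta,t,U_r)$, the path of $U$ on $[0,r]$ is a Brownian bridge from $0$ to $U_r$, whatever the value of $(\zeta,t)$. The density of $N(r\zeta,r(1-tr))$ with respect to $N(0,r)$ is
\[
L(x,r)=(1-tr)^{-1/2}\exp\Big\{\frac{2x\zeta-r\zeta^2-tx^2}{2(1-tr)}\Big\}.
\]
So Bayes' formula gives
\[
\E\big(b(U_r,r)\,|\,U_u,\,u\le r\big)=\bar b(U_r,r),\qquad \bar b(x,r)=\frac{\E[b(x,r)L(x,r)]}{\E L(x,r)} .
\]

We claim that
\begin{equation}\label{cubic}
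|\bar b(x,r)|\le C\varepsilon^3\qquad\text{if }\ \varepsilon:=|x|+\sqrt r\le1/20 .
\end{equation}
Write $(x,r)=(\varepsilon x',\varepsilon^2r')$, fix $(x',r')$, and regard $bL$ as a function of $\varepsilon\in[0,1/20]$. The exponent in $L$ is at most $|\zeta|/10$, and its first three derivatives are bounded by $C(1+\zeta^2)$. The factor $b$ and its first three derivatives are bounded by $C(1+|\zeta|)$. Up to order $\varepsilon^2$, the expansions of $b$ and $L$ are
\[
\zeta-tx+\zeta tr\qquad\text{and}\qquad 1+x\zeta+\tfrac12(x^2-r)(\zeta^2-t).
\]
Multiplying them and applying Taylor's formula, we get
\[
\Big|bL-\zeta-x(\zeta^2-t)-\tfrac12(x^2-r)(\zeta^3-3\zeta t)\Big|\le C\varepsilon^3(1+|\zeta|)^7e^{|\zeta|/10}.
\]
The three subtracted terms have mean zero, so $|\E[bL]|\le C\varepsilon^3$. By Jensen's inequality, $\E L\ge\exp\{\E\log L\}\ge c$. This proves (\ref{cubic}).

We now keep $(\zeta,t)$ hidden as long as (\ref{cubic}) applies, and reveal it afterwards. Define
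\[
r_*=\inf\{r:|U_r|+\sqrt r\ge1/20\},\qquad \mathcal K_r=\sigma\big(U_u,\,u\le r;\ (\zeta,t)\one_{\{r_*\le r\}}\big).
\]
Then $(\mathcal K_r)$ is a filtration contained in the one used for (\ref{bridge}), and
\[
\hat b_r:=\bar b(U_r,r)\one_{\{r<r_*\}}+b(U_r,r)\one_{\{r\ge r_*\}}=\E\big(b(U_r,r)\,|\,\mathcal K_r\big).
\]
Since $\E|b(U_r,r)|\le C$, it follows from (\ref{bridge}) that $U'_r=U_r-\int_0^r\hat b_u\,du$ is a continuous $(\mathcal K_r)$-martingale. Its quadratic variation is $r$, so it is a Brownian motion on $[0,1/3]$ by L\'evy's theorem. Set $B'(s)=sU'_{1/s}$ for $s\ge3$, and complete $B'$ on $[0,3]$ by means of an independent Brownian bridge. Then $B'$ is a Brownian motion, and
\[
D(s)=s\int_0^{1/s}\hat b_r\,dr,\qquad s\ge3 .
\]

Fix $s\ge3$, and put $M=\sup_{r\le1/s}(|U_r|+\sqrt r)$ and $N=N_s(B)$. Let $r\le 1/s$. If $r<r_*$, then $|\hat b_r|\le C\psi(M)$ by (\ref{cubic}). If $r\ge r_*$, then $M\ge1/20$ and $|\hat b_r|\le3(|\zeta|+2M)$. Hence
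\begin{equation}\label{DM}
|D(s)|\le C|\zeta|\min\{1,\psi(M)\}+C\psi(M).
\end{equation}
For $u\ge s$ we have $u-t\ge s/3$, so $M\le|\zeta|/s+N$. If $|\zeta|\le K$, then $M\le2KN$ because $N\ge1/s$, and (\ref{DM}) is at most $CK^4\psi(N)$. If $|\zeta|>K$, we use $\psi(M)\le8\psi(|\zeta|/s)+8\psi(N)$, and (\ref{DM}) is at most $C|\zeta|+C\psi(N)$. This proves (\ref{onestep}).\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th1}.}

\emph{Step 1: successive replacements.} Let $\mu_j$ be the conditional law of $(\zeta_j,t_j)$ given $\G_{j-1}$. By Lemma \ref{l1}, it satisfies the assumptions of Lemma \ref{l2} almost surely. The replacement $\pi_\mu$ in that lemma can be chosen measurably in $\mu$. Indeed, it suffices to check (\ref{onestep}) for rational $s$ and $K$, so the admissible pairs $(\mu,\pi)$ form a Borel set. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke}, a Borel subset of a product of Polish spaces has a universally measurable selection over its projection.

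Fix an integer $J$, and let $W^J$ be a Brownian motion independent of $\G_J$. We construct $W^{J-1},\dots,W^0$ in this order. Suppose that $W^j$ is a Brownian motion independent of $\G_j$. Given $\G_{j-1}$, the pair $(\zeta_j,t_j)$ then has law $\mu_j$ and $W^j$ is an independent Brownian motion. Using fresh randomness, draw $W^{j-1}$ from the conditional law of $B'$ under $\pi_{\mu_j}$ given $(\zeta,t,B)=(\zeta_j,t_j,W^j)$. Given $\G_{j-1}$, the quadruple $(\zeta_j,t_j,W^j,W^{j-1})$ has law $\pi_{\mu_j}$. In particular, $W^{j-1}$ is a Brownian motion independent of $\G_{j-1}$, and the construction continues.

Let $D_j$ be the displacement of the $j$th quadruple. Fix $0\le v<J$, so that $v<T_J$, and put $s_j=v-T_{j-1}$. We have
\[
D_j(s_j)=\begin{cases}\zeta_j+W^j(s_{j+1})-W^{j-1}(s_j),&\text{if }T_j\le v,\\ -W^{j-1}(s_j),&\text{if }T_{j-1}\le v<T_j.\end{cases}
\]
These terms telescope. With $A_{j,m}=\{m\le s_j<m+1\}$, $m\in\mathbf Z$, we obtain
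\begin{equation}\label{tele}
Z(v)-W^0(v)=\sum_{m\ge0}\sum_{j=1}^JD_j(s_j)\one_{A_{j,m}} .
\end{equation}
The event $A_{j,m}$ belongs to $\G_{j-1}$. For fixed $m$ these events are disjoint, since $t_j\ge1$. Therefore, for any random variables $\Theta_j$ and any constant $q\geq0$,
\begin{equation}\label{disj}
\E(|\Theta_j|^p|\G_{j-1})\le q^p\ \text{ on }A_{j,m}\text{ for all }j\quad\Longrightarrow\quad\Big\|\sum_j\Theta_j\one_{A_{j,m}}\Big\|_p\le q .
\end{equation}

\emph{Step 2: summing the displacements.} Let $p\ge1$. For $m\le2$ we use
\[
|D_j(s_j)|\le|\zeta_j|+\max_{[0,3]}|W^j|+\max_{[0,3]}|W^{j-1}| .
\]
By (\ref{disj}), these terms contribute at most $Cp$ to the $L^p$ norm of (\ref{tele}). For $m\ge3$ we apply (\ref{onestep}) with $K=K_m:=32\log(3+m/p)$. Since $N_s$ is nonincreasing in $s$, inequalities (\ref{Np}) and (\ref{disj}) show that the second terms in (\ref{onestep}) contribute at most
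\[
C\sum_{m\ge3}\log^4(3+m/p)\,\min\big\{(p/m)^{1/2},(p/m)^{3/2}\big\}\le Cp .
\]
The first terms add up to $C\Gamma$, where
\[
\Gamma=\sum_{j=1}^J\sum_{m\ge3}|\zeta_j|\one_{\{|\zeta_j|>K_m\}}\one_{A_{j,m}} .
\]
By Lemma \ref{l1},
\[
\E\Big(\exp\big\{\tfrac1{16}|\zeta_j|\one_{\{|\zeta_j|>K_m\}}\big\}\,\Big|\,\G_{j-1}\Big)\le1+C_0e^{-K_m/16}\le\exp\big\{C_0(3+m/p)^{-2}\big\}.
\]
Successive conditioning gives
\[
\E\exp\Big\{\frac\Gamma{16}-C_0\sum_{j=1}^J\sum_{m\ge3}(3+m/p)^{-2}\one_{A_{j,m}}\Big\}\le1 .
\]
By disjointness, the double sum is at most $\sum_{m\ge3}(3+m/p)^{-2}\le p$. Thus $\E e^{\Gamma/16}\le e^{C_0p}$. Since $x^p\le(16p)^pe^{x/16}$ for $x\geq0$, we get $\|\Gamma\|_p\le Cp$. Altogether,
\begin{equation}\label{Zp}
\|Z(v)-W^0(v)\|_p\le Cp,\qquad p\ge1,\quad v<J .
\end{equation}
The process $W^0$ depends neither on $p$ nor on $v$.

Let $T_{j-1}\le v<T_j$. If $V_k\in[v,v+1]$, then $\nu_{j-1}\le k<\nu_{j+1}$, and so
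\[
|S_k-Z(v)|\le R_j+R_{j+1}\le\sum_{|m|\le2}\sum_{i\geq1}R_i\one_{A_{i,m}} .
\]
By Lemma \ref{l1} and (\ref{disj}), the last sum has $L^p$ norm at most $Cp$. So does the oscillation of $W^0$ on $[v,v+1]$. Together with (\ref{Zp}), this gives $\|\Delta(v)\|_p\le Cp$ for $W=W^0$. Expanding the exponential, we obtain $\E e^{c\Delta(v)}\le2$ for all $v<J$.

\emph{Step 3: letting $J\to\infty$.} For each $J$ we have a joint law of the sequence $(\xi_i,g_i)_{i\ge1}$ and a Brownian motion. The two marginals do not depend on $J$, so a subsequence of these laws converges weakly. For fixed $v$, the variable $\Delta(v)$ is a continuous function of the Brownian path and of two fixed Borel functions of the sequence, namely the largest and the smallest $S_k$ with $V_k\in[v,v+1]$. As the law of the sequence is fixed, Lusin's theorem shows that $\Delta(v)$ converges in law along the subsequence. By Fatou's lemma, the limit satisfies (\ref{main}). Disintegrating the limit with respect to the sequence realizes $W$ on an extension of the original space.\hfill\qed

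\section{Proof of Theorem \ref{th2}}\label{s5}

In this section, constants may depend on the law of $(\xi_1,g_1)$. We show that every dyadic scale contributes a fixed amount to the error. For an interval $I=[u_0,u_0+\ell]\subset[0,\infty)$ with $\ell\ge1$, define
\[
f(u)=\ell^{-1}\big(\min\{u-u_0,\,u_0+\ell-u\}\big)^+,\qquad f_k=f(V_{k-1}).
\]
Since $S_{\tau(u)}=\sum_k\xi_k\one_{\{V_{k-1}<u\}}$, we have
\[
X:=-\int f'(u)S_{\tau(u)}\,du=\sum_{k\ge1}f_k\xi_k .
\]
We shall use the Rosenthal--Burkholder inequality \cite{Bu}: for martingale differences $(d_i,\F_i)$ and $2\le p\le4$,
\begin{equation}\label{ros}
\E\sup_k\Big|\sum_{i\le k}d_i\Big|^p\le C\,\E\Big(\sum_i\E(d_i^2|\F_{i-1})\Big)^{p/2}+C\sum_i\E|d_i|^p .
\end{equation}

\begin{lemma}\label{l3}
Uniformly in $u_0$, we have $\E X^4\le C\ell^2$ and $\E X^3=\kappa\ell/32+O(\sqrt\ell)$.
\end{lemma}

\noindent\emph{Proof.}
Let $n_I$ be the number of $k$ with $V_{k-1}\in I$. It is stochastically dominated by the first passage time of $V$ above $\ell$, so $\E n_I^2\le C\ell^2$. Put $X_k=\sum_{i\le k}f_i\xi_i$. Then (\ref{ros}) gives $\E\sup_kX_k^4\le C\ell^2$. These two bounds also justify the interchanges of sums and expectations below. Expanding $X_k^3-X_{k-1}^3$, we find
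\begin{equation}\label{cube}
\E X^3=\E\xi_1^3\ \E\sum_kf_k^3+3\,\E\sum_kX_{k-1}f_k^2 .
\end{equation}
The sum $Q=\sum_kf_k^2g_k$ is a Riemann sum with bounded mesh, and $f^2$ has total variation $1/2$. So $|Q-\int f^2|\le C$ on every path. As $\E X=0$, it follows that $\E[XQ]=O(\sqrt\ell)$. On the other hand,
\[
\E[XQ]=\E\sum_kX_kf_k^2g_k=\E\sum_kX_{k-1}f_k^2+\E[\xi_1g_1]\ \E\sum_kf_k^3 .
\]
Substitution in (\ref{cube}) gives $\E X^3=\kappa\,\E\sum_kf_k^3+O(\sqrt\ell)$. Finally,
\[
\E\sum_kf_k^3=\E\sum_kf_k^3g_k=\int f^3+O(1)=\ell/32+O(1),
\]
and the lemma follows.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.}
The variable $X'=-\int f'(u)W(u)\,du$ is centered normal with variance $\ell/12$. By Lemma \ref{l3}, there is $\ell_0$ such that, for $\ell\ge\ell_0$,
\[
\frac{|\kappa|\ell}{64}\le|\E(X^3-X'^3)|\le\|X-X'\|_2\,\|X^2+XX'+X'^2\|_2\le C\ell\,\|X-X'\|_2 .
\]
Thus $\|X-X'\|_2\ge c$. The function $\chi_I=\sqrt\ell f'$ is the normalized Haar function of $I$, and we have shown that
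\[
\E\Big(\int\chi_I(u)\big(S_{\tau(u)}-W(u)\big)du\Big)^2\ge c\ell .
\]
The Haar functions of the dyadic intervals contained in $[0,v]$ are orthonormal. For each dyadic length $\ell\in[\ell_0,v]$ there are at least $v/(2\ell)$ such intervals. Bessel's inequality now gives (\ref{lower}).\hfill\qed

\section{Proof of Theorem \ref{th3}}\label{s6}

We take $a=1$ and keep the notation of Section \ref{s4}.

\begin{lemma}\label{l4}
Assume (\ref{bal}) and (A2). Let $w\ge0$, and let $\rho\le\nu$ be finite stopping times such that $V_{\nu-1}-V_\rho\le w$ on $\{\nu>\rho\}$. Then
\begin{equation}\label{energy}
\E\Big(\sum_{\rho<i\le\nu}\sigma_i^2\,\Big|\,\F_\rho\Big)\le2(w+4).
\end{equation}
Moreover, $\E(R_j^{3+\delta}|\G_{j-1})\le C_1$ for an absolute constant $C_1$, and (\ref{blockbal}) holds.
\end{lemma}

\noindent\emph{Proof.}
By (A2), $\E(g_i\one_{\{g_i>4\}}|\F_{i-1})\le\sigma_i^2/2$. Hence $\sigma_i^2\le2\E(g_i\one_{\{g_i\le4\}}|\F_{i-1})$. Since $\sum_{\rho<i\le\nu}g_i\one_{\{g_i\le4\}}\le w+4$, we get (\ref{energy}).

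Now condition on $\G_{j-1}$, and let $\Sigma$ be the sum of the $\sigma_i^2$ over $\nu_{j-1}<i\le\nu_j$. By (\ref{energy}), $\E\Sigma\le10$. We also have
\[
\Sigma^2\le2\sum_{\nu_{j-1}<i\le\nu_j}\sigma_i^2\sum_{i\le k\le\nu_j}\sigma_k^2 .
\]
Applying (\ref{energy}) to the inner sum, given $\F_{i-1}$, we get $\E\Sigma^2\le200$. By (A2), the sum of $(|\xi_i|+\sqrt{g_i})^{3+\delta}$ over the block has mean at most $10$. The bound on $R_j$ follows from (\ref{ros}) and $t_j\le1+g_{\nu_j}$. Then (\ref{blockbal}) follows by optional stopping, as in Lemma \ref{l1}.\hfill\qed

\medskip
For the single replacement we now use the maximal coupling theorem of Goldstein \cite{Go}; see also \cite[Chapter 4]{Th}. It states that any two random sequences with values in a Polish space have a coupling with the following property. For every $n$, the two tails from index $n$ on coincide with probability equal to the mass of $P_n\wedge Q_n$, where $P_n$ and $Q_n$ are their laws. On the event that these tails differ, their laws are then $(P_n-Q_n)^+$ and $(Q_n-P_n)^+$.

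\begin{lemma}\label{l5}
Put $R=|\zeta|+\sqrt t$. Suppose that under $\mu$ we have $\E R^{3+\delta}\le C_1$ and $\E\He_l(\zeta,t)=0$ for $l=1,2,3$. Then $\mu$ has a replacement such that, for all $s\ge0$,
\begin{equation}\label{L1}
\E|D(s)|\le C(1+s)^{-1-\delta/2}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Regard a path as the sequence of its restrictions to the intervals $[n,n+1]$, each an element of a Skorokhod space. Take the maximal coupling of $Y$ with a Brownian motion $B'$, and adjoin $(\zeta,t,B)$ by its conditional law given $Y$. This is a replacement. The bound is clear for $s<1$. For $1\le n\le s<n+1$, maximality gives
\[
\E|D(s)|\le\int|\omega(s)|\ |P_n-Q_n|(d\omega),
\]
where $P_n$ and $Q_n$ are the laws of $Y$ and $B'$ on $[n,\infty)$.

Let $\varphi_u$ be the density of $N(0,u)$, and let $F=\{R\le\sqrt n/2\}$. On $F$, the path $Y$ after time $n$ is a Brownian motion with initial subdensity $p_n(x)=\E[\varphi_{n-t}(x-\zeta)\one_F]$. Therefore
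\begin{equation}\label{tv}
\E|D(s)|\le\int(|x|+1)\,|p_n(x)-\varphi_n(x)|\,dx+\E\big[(|\zeta|+\sqrt s)\one_{F^c}\big].
\end{equation}
The last term is at most $C\E[R\one_{F^c}]\le Cn^{-1-\delta/2}$. On $F$, apply Taylor's formula to $\varepsilon\mapsto\varphi_{n-\varepsilon^2t}(x-\varepsilon\zeta)$ on $[0,1]$ and use the heat equation. This gives
\begin{equation}\label{taylor}
\Big|\varphi_{n-t}(x-\zeta)-\sum_{l=0}^3\frac{(-1)^l}{l!}\He_l(\zeta,t)\varphi_n^{(l)}(x)\Big|\le CR^4n^{-5/2}e^{-x^2/(8n)} .
\end{equation}
For $0\le l\le3$ we have
\[
\E\big[|\He_l(\zeta,t)|\one_{F^c}\big]\le Cn^{(l-3-\delta)/2},\qquad\int(|x|+1)|\varphi_n^{(l)}(x)|\,dx\le Cn^{(1-l)/2}.
\]
Also $\E[R^4\one_F]\le Cn^{(1-\delta)/2}$. Take expectations over $F$ in (\ref{taylor}) and use the three moment identities. It follows that the integral in (\ref{tv}) is at most $Cn^{-1-\delta/2}$.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th3}.}
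Repeat Step 1 of Section \ref{s4} with the replacements of Lemma \ref{l5}. That step does not use an upper bound on $t_j$. The measurable selection is available again, because by right continuity and Fatou's lemma it suffices to check (\ref{L1}) for rational $s$. By (\ref{tele}), (\ref{disj}) and (\ref{L1}), for $v<J$,
\[
\E|Z(v)-W^0(v)|\le C\sum_{m\ge0}(1+m)^{-1-\delta/2}\le C/\delta .
\]
If $T_{j-1}\le v<T_j$, then $\nu_{j-1}\le\tau(v)\le\nu_j$ and $R_j^2\ge t_j>s_j$. Hence
\[
|S_{\tau(v)}-Z(v)|\le\sum_{m\ge0}\sum_jR_j\one_{\{R_j^2>m\}}\one_{A_{j,m}} .
\]
By Lemma \ref{l4} and (\ref{disj}), the mean of the right-hand side is again at most $C\sum_m(1+m)^{-1-\delta/2}$. We let $J\to\infty$ as in Step 3 of Section \ref{s4}, and the theorem follows.\hfill\qed

\section{Proof of Theorem \ref{th4}}\label{s7}

We adapt the smoothing argument of Bolthausen \cite{Bo} to a clock that is not predictable. Take $a=1$ and, without loss of generality, $v\ge1$. Write $\tau=\tau(v)$. Let $K\ge4$ be an absolute constant, chosen below, and let $\mathcal N$ be an independent standard normal variable. Define
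\[
w_k=\max\{K+v-V_k,\,K/2\},\qquad \widetilde S=S_\tau+\sqrt{w_\tau}\,\mathcal N,
\]
\[
d=\sup_x\Big|\PP(\widetilde S\le x)-\Phi\Big(\frac x{\sqrt{v+K}}\Big)\Big| .
\]
Then $w_k>K$ for $k<\tau$, and $K/2\le w_\tau\le K$. For fixed $x$, put $z_k=(x-S_k)/\sqrt{w_k}$.

\begin{lemma}\label{l6}
On the event $\{k\le\tau\}$,
\[
\big|\E\big(\Phi(z_k)-\Phi(z_{k-1})\,|\,\F_{k-1}\big)\big|\le C\sigma_k^2\,w_{k-1}^{-(3+\delta)/2}(1+|z_{k-1}|)^{-3}.
\]
\end{lemma}

\noindent\emph{Proof.}
Write $w=w_{k-1}$, $z=z_{k-1}$ and $q=(|\xi_k|+\sqrt{g_k})/\sqrt w$. By (\ref{bal}) and (A2), it is enough to show that
\begin{equation}\label{rem}
\Big|\Phi(z_k)-\Phi(z)-\sum_{l=1}^3\frac{(-1)^l}{l!\,w^{l/2}}\He_l(\xi_k,g_k)\Phi^{(l)}(z)\Big|\le\frac{Cq^{3+\delta}}{(1+|z|)^3}.
\end{equation}
If $q\le1/2$, then $w_k=w-g_k$. Taylor's formula, as in (\ref{taylor}), bounds the left-hand side by $Cq^4e^{-z^2/8}$.

Let $q>1/2$. The sum in (\ref{rem}) is at most $Cq^3e^{-z^2/8}$ in absolute value. If $|\xi_k|\le|z|\sqrt w/2$, then $z_k$ has the sign of $z$, and $|z_k|\ge|z|/2$ because $w_k\le w$. In this case $|\Phi(z_k)-\Phi(z)|\le e^{-z^2/8}$. Otherwise $q\ge(1+|z|)/4$, and the bound $|\Phi(z_k)-\Phi(z)|\le1$ suffices.\hfill\qed

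\medskip
\noindent\emph{Proof of Theorem \ref{th4}.}
We have $\E\Phi(z_\tau)=\PP(\widetilde S\le x)$ and $z_0=x/\sqrt{v+K}$. Summing the bound of Lemma \ref{l6} up to $\tau\wedge n$ and letting $n\to\infty$, we get
\begin{equation}\label{d}
d\le C\sup_x\E\sum_{k<\tau}\sigma_{k+1}^2\,w_k^{-(3+\delta)/2}(1+|z_k|)^{-3}.
\end{equation}
Let $w\ge K$, and let $I$ be an interval of length $\sqrt w$. Let $\rho$ be the first $k<\tau$ with $w<w_k\le2w$ and $S_k\in I$, and put $\rho=\tau$ if there is none. By (\ref{energy}),
\[
\E\Big(\sum_{\rho<k\le\tau}\sigma_k^2\,\Big|\,\F_\rho\Big)\le6w,\qquad\text{and so}\qquad\E\big((\widetilde S-S_\rho)^2|\F_\rho\big)\le7w .
\]
On $\{\rho<\tau\}$, Chebyshev's inequality puts $\widetilde S$ within $4\sqrt w$ of $I$ with conditional probability at least $1/2$. Thus $\PP(\rho<\tau)\le C(\sqrt{w/v}+d)$, and
\[
\E\sum_{k<\tau}\sigma_{k+1}^2\one_{\{w<w_k\le2w,\ S_k\in I\}}\le Cw\big(\sqrt{w/v}+d\big).
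\]
Apply this with $w=2^iK$, $i\ge0$, and $I=[x+m\sqrt w,\,x+(m+1)\sqrt w)$, $m\in\mathbf Z$. On the corresponding event, $(1+|z_k|)^{-3}\le C(1+|m|)^{-3}$. So (\ref{d}) gives
\[
d\le C\sum_{i\ge0}(2^iK)^{-(1+\delta)/2}\Big(\sqrt{2^iK/v}+d\Big)\le\frac C{\delta\sqrt v}+\frac{Cd}{\sqrt K},
\]
with $C$ independent of $K$. Choosing $K$ large, we obtain $d\le C/(\delta\sqrt v)$.

It remains to remove the smoothing. Given $S_\tau$, we have $|\widetilde S-S_\tau|\le\sqrt K$ with probability at least $1/2$. Hence $S_\tau$ lies in any given interval of length one with probability at most $C(v^{-1/2}+d)$. It follows that
\[
\big|\PP(S_\tau\le x)-\PP(\widetilde S\le x)\big|\le\E\exp\Big\{-\frac{(S_\tau-x)^2}{2K}\Big\}\le C(v^{-1/2}+d).
\]
Since $|\Phi(x/\sqrt v)-\Phi(x/\sqrt{v+K})|\le C/v$, the theorem is proved.\hfill\qed

\end{document}
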